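# On Convergence of Constant-Stepsize Asynchronous SGD under Unbounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous SGD applies each stochastic gradient as soon as one of $M$ workers returns it. With a constant stepsize, its known guarantees on smooth functions deteriorate with the maximum delay $d_{\max}$, unless the gradients are assumed bounded. This has motivated methods that damp or discard stale gradients.

We show that the unmodified algorithm needs no bound on the delays. For non-convex smooth functions, we reduce the optimization term of the complexity from $\mathcal O(\sqrt{Md_{\max}}/\varepsilon)$ to the tight $\mathcal O(M/\varepsilon)$. The result extends to heterogeneous clients and to delays chosen by an adversary who sees the gradients. We determine the extra cost in that case up to constants. For smooth convex functions we also remove $d_{\max}$, at the price of a factor $\sqrt{\log T}$ in the optimization term.

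## 1 Introduction

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is smooth and possibly non-convex, and $M$ workers compute stochastic gradients in parallel. Asynchronous SGD performs the updates

$$x_{t+1}=x_t-\gamma\big(\nabla f(x_{\pi(t)})+e_t\big).\tag{1}$$

Here $\gamma>0$ is a constant stepsize, $x_{\pi(t)}$ is the iterate that the reporting worker was given, and $e_t$ is noise. The *delay* of step $t$ is $t-\pi(t)\ge0$.

The average delay is at most $M$. The maximum delay $d_{\max}$ can be as long as the run, because one worker may stall. Yet the best analysis of (1) that we know of for general smooth functions requires $\gamma\lesssim1/(L\sqrt{Md_{\max}})$, where $L$ is the smoothness constant (Koloskova et al., 2022). Under this guarantee, one straggler forces every worker to take small steps.

The dependence on $d_{\max}$ has been removed by assuming bounded gradients, which excludes quadratics, or by changing the algorithm so that late gradients count less (Koloskova et al., 2022; Mishchenko et al., 2022). The latter biases the objective when slow workers hold different data. This leaves open whether (1) itself has to pay for the maximum delay.

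We prove that it does not. Our starting point is an idea of Koloskova, Doikov, Stich and Jaggi (2024), who studied data orderings in sequential SGD. They restart the analysis every $\tau=\Theta(1/(L\gamma))$ steps, whatever the epoch length. We restart at the same frequency, whatever the delays. A late gradient then links just two windows: the one it leaves and the one it enters. The time between them never appears.

Our contributions are the following (see Table 1).

- We prove a pathwise convergence bound for arbitrary delay sequences, in terms of the number of gradients that cross between windows.
- For $M$ workers, we obtain non-convex rates free of $d_{\max}$, without bounded gradients. They cover heterogeneous clients and data-dependent delays.
- We show that the additional term caused by data-dependent delays is unavoidable for (1).
- We obtain a convex rate free of $d_{\max}$, through a selective form of restart.

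| Setting | Prior works, constant stepsize | This work |
|---|---|---|
| Non-convex | $\frac{\sigma^2}{\varepsilon^2}+\frac{\sqrt{Md_{\max}}}{\varepsilon}$ | $\frac{\sigma^2}{\varepsilon^2}+\frac{M}{\varepsilon}$ |
| Non-convex, federated | $\frac{\sigma^2+\zeta^2}{\varepsilon^2}+\frac{M\zeta}{\varepsilon^{3/2}}+\frac{\sqrt{Md_{\max}}}{\varepsilon}$ | $\frac{\sigma^2+\zeta^2}{\varepsilon^2}+\frac{M\zeta}{\varepsilon^{3/2}}+\frac{M}{\varepsilon}$ |
| Convex | $\frac{\sigma^2R^2}{\varepsilon^2}+\frac{LR^2\sqrt{Md_{\max}}}{\varepsilon}$ | $\frac{\sigma^2R^2}{\varepsilon^2}+\frac{LR^2M\sqrt{\log T}}{\varepsilon}$ |

*Table 1. Number of iterations $T$ to reach accuracy $\varepsilon$ without bounded gradients, up to constants. The first two rows concern the average squared gradient norm and omit a factor $L(f(x_0)-f^\star)$. Their prior bounds are from Koloskova et al. (2022), simplified to a common heterogeneity bound $\zeta$ and average delays of order $M$. The last row concerns function values, with $R=\|x_0-x^\star\|$. For its prior bound see Even et al. (2024).*

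## 2 Related work

**Constant stepsizes.** Early stochastic analyses assume bounded delays (Agarwal and Duchi, 2011; Lian et al., 2015). Arjevani et al. (2020), for quadratics, and Stich and Karimireddy (2020), in general, confined the delay to a term $d_{\max}/\varepsilon$. Koloskova et al. (2022) improved this to $\sqrt{Md_{\max}}/\varepsilon$. Islamov et al. (2024) have already used restarted virtual iterates for asynchronous SGD, to treat general rules for assigning jobs. Their bounds still involve either the maximum delay or a bound on the gradients.

**Modified algorithms.** Cohen et al. (2021) obtain a dependence on the average delay by rejecting some gradients. Koloskova et al. (2022) and Mishchenko et al. (2022) reach the term $M/\varepsilon$ with delay-dependent stepsizes. Maranjyan et al. (2025) discard stale gradients to optimize wall-clock time, a criterion that we do not study. Attia et al. (2025) obtain bounds in terms of delay quantiles through filtered mini-batches. They also show that a fixed stepsize can suffer from the maximum delay when the number of outstanding gradients is unrestricted. This does not conflict with our bounds for $M$ workers.

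**Proof techniques.** Virtual iterates come from perturbed iterate analysis (Mania et al., 2017). Restarts were introduced for correlated noise by Koloskova et al. (2023) and developed for arbitrary data orders by Koloskova et al. (2024). We take from the latter both the window length and the measurement of noise through window sums. Our convex proof also uses the moving comparators of Zamani and Glineur (2023), extended to stochastic methods by Liu and Zhou (2024).

## 3 The Algorithm

A *job* is a request for one stochastic gradient. With $M$ workers, jobs $-M+1,\dots,0$ are dispatched at $x_0$, and job $t\ge1$ is dispatched at $x_t$. Job $j$ returns

$$g_j=v_j+\xi_j,\qquad v_j=\nabla f(x_{\max\{j,0\}}).$$

At step $t$, a scheduler selects one of the $M$ pending jobs, $j_t$, and the server sets $x_{t+1}=x_t-\gamma g_{j_t}$. This is (1) with $\pi(t)=\max\{j_t,0\}$ and $e_t=\xi_{j_t}$. A job may remain pending forever.

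**Example 3.1 (Homogeneous workers).** All workers sample from one distribution, and the scheduler does not see the samples of pending jobs.

**Example 3.2 (Federated learning).** Here $f=\frac1n\sum_if_i$ with $\|\nabla f_i-\nabla f\|\le\zeta$. Each job goes to a uniformly random client, which returns an unbiased estimate of its own gradient. Delays may depend arbitrarily on the clients selected, but not on their local samples.

**Example 3.3 (Data-dependent delays).** The scheduler sees all pending gradients. This covers computation times that depend on the sample, such as the length of a text.

**Example 3.4 (Growing backlog).** Recursion (1) also makes sense without a fixed number of workers. Let $\pi(t)=t/2$ when $10$ divides $t$, and $\pi(t)=t$ otherwise. Even the average delay is then $\Theta(T)$.

## 4 Assumptions

**Assumption 4.1.** The gradient of $f$ is $L$-Lipschitz, and $F_0=f(x_0)-f^\star<\infty$, where $f^\star=\inf f$.

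We split the noise into a part hidden from the scheduler and a part visible to it.

**Assumption 4.2.** We have $\xi_j=\xi_j^{\rm h}+\xi_j^{\rm v}$, where:

- In order of *arrival*, the $\xi^{\rm h}_{j_t}$ are martingale differences with $\mathbb E\|\xi_{j_t}^{\rm h}\|^2\le\sigma^2$.
- In order of *dispatch*, the $\xi_j^{\rm v}$ are martingale differences with $L^p$ norm at most $\zeta$, for some $p\in[2,\infty]$.

The two filtrations may differ. Example 3.1 has $\zeta=0$, and Example 3.3 has $\sigma=0$. In Example 3.2, the choice of client is the visible part and $p=\infty$.

### 4.1 Quantifying the delays

Let $T=K\tau$, and define the windows $W_k=\{k\tau,\dots,(k+1)\tau-1\}$ for $0\le k<K$.

**Definition 4.3 (Crossing number).** Set

$$N_{kl}=\#\{t\in W_k:\pi(t)\in W_l\}\quad\text{for }l<k,$$

and $N_{kl}=0$ otherwise. The *crossing number* $m_\tau$ is the largest row sum or column sum of $N$.

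**Definition 4.4 (Window noise).** Set

$$\nu_k=\max_{u\in W_k}\Big\|\sum_{t=k\tau}^{u}e_t\Big\|,\qquad\sigma_\tau^2=\frac1K\sum_{k<K}\nu_k^2 .$$

This is a pathwise version of the sequence correlation of Koloskova et al. (2024). Table 2 bounds both quantities.

| Setting | $m_\tau$ | $\mathbb E\sigma_\tau^2$ |
|---|---|---|
| $M$ workers, $\zeta=0$ | $M$ | $4\tau\sigma^2$ |
| $M$ workers, $\tau\ge M$ | $M$ | $16\tau\sigma^2+32\tau\zeta^2+16M^{2-2/p}\tau^{2/p}\zeta^2$ |
| Example 3.4, $\zeta=0$, $\tau$ a multiple of $10$ | $\tau/5$ | $4\tau\sigma^2$ |

*Table 2. Upper bounds, proved in Appendix B.*

### 4.2 Comparison to the prior quantities

The usual virtual iterate $\tilde x_t$ applies each gradient when it is dispatched. Without noise, the gap to $x_t$ is $\gamma$ times the sum of the pending gradients, so

$$\sum_t\|x_t-\tilde x_t\|^2\lesssim\gamma^2M\sum_j(\text{lifetime of job }j)\,\|v_j\|^2 .$$

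A gradient is charged at every step of its lifetime. Absorbing this sum into the descent requires $L^2\gamma^2Md_{\max}\lesssim1$, which is the known restriction.

### 4.3 Our observation on late gradients

A pending gradient does not affect the real iterates. After a restart we can therefore forget it until it arrives. At most $M$ gradients leave any window, and at most $M$ enter it. The matrix $N$ thus has operator norm at most $M$, however far its entries lie from the diagonal. Once $\tau$ is a sufficiently large multiple of $M$, fresh gradients dominate over the whole run, although they need not dominate in each window.

## 5 Main theorem

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $T=K\tau$ and $\delta\in(0,1]$. Consider any run of (1) with*

$$m_\tau\le\frac{1-\delta}{2}\,\tau,\qquad\gamma\le\frac{\delta}{28L\tau}.$$

*Then*

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{3F_0}{\delta\gamma T}+\frac{5\sigma_\tau^2}{\delta^2\tau^2}.$$

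The proof is in Appendix A. The inequality is deterministic, so it needs no independence between delays, iterates and noise.

### 5.1 Implications for the Special Cases

Take $\delta=1/2$ and $\tau=\lfloor1/(56L\gamma)\rfloor$, and insert the bounds of Table 2. If $\tau$ does not divide $T\ge\tau$, extend the run to the next multiple, which costs a factor of at most two.

**Corollary 5.2.** *Consider $M$ workers under Assumptions 4.1 and 4.2, with any scheduler. For $\gamma\le1/(224LM)$ and $T\ge1/(L\gamma)$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{F_0}{\gamma T}+L\gamma(\sigma^2+\zeta^2)+(L\gamma M)^{2-2/p}\zeta^2\Big).$$

*For $\varepsilon\le LF_0$, a tuned constant stepsize therefore reaches accuracy $\varepsilon$ after*

$$\mathcal O\left(\frac{LF_0}{\varepsilon}\left[M+\frac{\sigma^2+\zeta^2}{\varepsilon}+M\Big(\frac{\zeta^2}{\varepsilon}\Big)^{\frac{p}{2p-2}}\right]\right)\tag{2}$$

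*iterations. For $p=\infty$ the last exponent is $1/2$.*

The tuned value of $1/(L\gamma)$ is a constant times the bracket in (2). It uses no information about the delays.

**Homogeneous workers, Ex. 3.1.** The complexity is $\mathcal O(LF_0(M/\varepsilon+\sigma^2/\varepsilon^2))$. This equals the bound for delay-dependent stepsizes, and the gradient count of mini-batch SGD with batch size $M$.

Both terms are necessary. The second is the lower bound of Arjevani et al. (2023). For the first, use the chain function of Carmon et al. (2020), on which $\Omega(LF_0/\varepsilon)$ coordinates must be discovered one after another. Under round-robin scheduling, (1) discovers at most one every $M$ steps.

**Federated learning, Ex. 3.2.** Setting $p=\infty$ gives the second row of Table 1. Every gradient keeps its full weight, and the guarantee concerns the true objective $f$.

**Data-dependent delays, Ex. 3.3.** The last term of (2) ranges from $LF_0M\zeta/\varepsilon^{3/2}$ for bounded noise to $LF_0M\zeta^2/\varepsilon^2$ for noise with only a variance bound.

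**Growing backlog, Ex. 3.4.** Theorem 5.1 gives $\mathcal O(LF_0(1/\varepsilon+\sigma^2/\varepsilon^2))$, the complexity of sequential SGD. Bounds in terms of the average delay give no convergence here.

### 5.2 Tightness for data-dependent delays

**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following holds for all $M\ge1$, $p\in[2,\infty]$ and $\gamma>0$.*

*(i) For $f(x)=Lx^2/2$ and $x_0=0$, there are a scheduler and noise satisfying Assumption 4.2 with $\sigma=0$ such that*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E f'(x_t)^2\ge c\,\zeta^2\min\{1,L\gamma M\}^{2-2/p}.$$

*(ii) Let $\varepsilon<c\zeta^2$ and $\varepsilon\le LF/2$. Suppose that the stepsize $\gamma$ achieves accuracy $\varepsilon$ for all $T\ge T_0$, on every instance with these parameters and $F_0\le F$. Then*

$$T_0=\Omega\Big(\frac{LFM}{\varepsilon}\big(\zeta^2/\varepsilon\big)^{p/(2p-2)}\Big).$$

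The proof is in Appendix D.

Our guarantees cannot be extended to the last iterate. Take $M=2$, $f(x)=Lx^2/2$, $L\gamma<1$ and no noise, and hold one initial gradient until the final step. Then $x_T=((1-L\gamma)^{T-1}-L\gamma)x_0$, which does not tend to zero when $x_0\ne0$.

### 5.3 Convex functions

A convex analysis must control the distance to a minimizer, and restarting every window would disturb that distance too often. We instead remove a pending gradient from the virtual sequence only after a bound on the gradient norms has halved.

**Theorem 5.4.** *Let $f$ be convex and $L$-smooth, with a minimizer $x^\star$ and $R=\|x_0-x^\star\|$. Consider $M$ workers and any schedule $(j_t)$ fixed in advance. Suppose that $\mathbb E[\xi_j\mid\xi_i,\,i<j]=0$ and $\mathbb E\|\xi_j\|^2\le\sigma^2$. Let $T=KM$ and $\Lambda=1+\ln K$. If $\gamma\le1/(2304LM\sqrt\Lambda)$, then*

$$\frac1T\sum_{t<T}\mathbb E[f(x_t)-f^\star]=\mathcal O\Big(\frac{R^2}{\gamma T}+\gamma\sigma^2\Big).$$

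The proof is in Appendix C. Tuning $\gamma$ gives $\mathcal O(LR^2M\sqrt\Lambda/T+\sigma R/\sqrt T)$. Up to $\sqrt\Lambda$ in the first term, this is the rate that Mishchenko et al. (2022) obtain with delay-dependent stepsizes.

## 6 Conclusion

Constant-stepsize asynchronous SGD has average-iterate guarantees that depend on the number of workers and not on the maximum delay. For non-convex smooth functions our rates are tight. For convex functions, we do not know whether the factor $\sqrt\Lambda$ is necessary, and our proof does not cover adaptive schedulers.

## References

- A. Agarwal, J. Duchi. Distributed delayed stochastic optimization. NeurIPS, 2011.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
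- A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. ICML, 2025.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. NeurIPS, 2021.
- M. Even, A. Koloskova, L. Massoulié. Asynchronous SGD on graphs. AISTATS, 2024.
- R. Islamov, M. Safaryan, D. Alistarh. AsGrad: A sharp unified analysis of asynchronous-SGD algorithms. AISTATS, 2024.
- A. Koloskova, N. Doikov, S. Stich, M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. ICML, 2024. arXiv:2305.19259.
- A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise. NeurIPS, 2023.
- A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.
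- X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. NeurIPS, 2015.
- Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.
- A. Maranjyan, A. Tyurin, P. Richtárik. Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. ICML, 2025.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
- S. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.

## Appendix A. Proof of the main theorem

### A.1 Useful inequality

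Write $|\cdot|$ for the Euclidean norm of a sequence indexed by windows. If a nonnegative matrix $N$ has row and column sums at most $m$, then $|NG|\le m|G|$ for every $G$. This is Schur's test. Indeed, by Cauchy–Schwarz,

$$\sum_k\Big(\sum_lN_{kl}G_l\Big)^2\le m\sum_{k,l}N_{kl}G_l^2\le m^2|G|^2.\tag{3}$$

### A.2 Main lemma

Put $h=\gamma\tau$, $\theta=Lh\le\delta/28$ and $q=(1-\delta)/2$. The restart points are $y_k=x_{k\tau}$. Define

$$a_k=\|\nabla f(y_k)\|,\qquad b_k=L\max_{k\tau\le t\le(k+1)\tau}\|x_t-y_k\|,\qquad G_k=a_k+b_k,$$

$$S=NG/\tau,\qquad n_k=\nu_k/\tau .$$

By smoothness, $\|\nabla f(x_t)-\nabla f(y_k)\|\le b_k$ and $\|\nabla f(x_t)\|\le G_k$ for $t\in W_k$. Call a step $t\in W_k$ *fresh* if $\pi(t)\in W_k$, and *stale* otherwise.

**Lemma A.1.** *We have $|S|\le q|a|+|b|/2$ and $|b|\le2\theta(|a|+|n|)$.*

*Proof.* By (3), $|S|\le q|G|$, which gives the first claim.

In window $k$, the norms $\|\nabla f(x_{\pi(t)})\|$ sum to at most $\tau G_k$ over the fresh steps and at most $\tau S_k$ over the stale steps. Every partial sum of the noise has norm at most $\tau n_k$. Hence $b_k\le\theta(G_k+S_k+n_k)$, and

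$$|b|\le\theta\big(\tfrac32|a|+\tfrac32|b|+|n|\big).$$

Rearranging with $\theta\le1/6$ gives the second claim. ∎

### A.3 Proof of Theorem 5.1

**One window.** At least $(1-q)\tau$ steps of $W_k$ are fresh. Each satisfies $\langle\nabla f(y_k),\nabla f(x_{\pi(t)})\rangle\ge a_k^2-a_kb_k$. Bounding the stale steps and the noise by Cauchy–Schwarz, smoothness gives

$$f(y_{k+1})\le f(y_k)-h\big[(1-q)a_k^2-a_k(b_k+S_k+n_k)\big]+\frac{b_k^2}{2L}.$$

**Summing over windows.** Since $f(y_K)\ge f^\star$,

$$(1-q)|a|^2\le\frac{F_0}{h}+|a|\big(|b|+|S|+|n|\big)+\frac{|b|^2}{2\theta}.$$

Lemma A.1 and $1-2q=\delta$ yield

$$\delta|a|^2\le\frac{F_0}{h}+7\theta|a|^2+(1+3\theta)|a||n|+4\theta|n|^2 .$$

We have $7\theta\le\delta/4$, $4\theta\le1/7$, and

$$(1+3\theta)|a||n|\le\frac\delta4|a|^2+\Big(\frac{31}{28}\Big)^2\frac{|n|^2}{\delta}.$$

Therefore $|a|^2\le2F_0/(\delta h)+3|n|^2/\delta^2$.

Lemma A.1 also gives $|G|\le\frac{15}{14}|a|+\frac1{14}|n|$. Hence

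$$|G|^2\le\frac65\big(|a|^2+|n|^2\big)\le\frac{3F_0}{\delta h}+\frac{5|n|^2}{\delta^2}.$$

The average of $\|\nabla f(x_t)\|^2$ is at most $|G|^2/K$. Since $Kh=\gamma T$ and $|n|^2/K=\sigma_\tau^2/\tau^2$, the theorem follows. ∎

## Appendix B. Proofs of the bounds in Table 2

**Crossing numbers.** All jobs counted in row $k$ of $N$ are pending at step $k\tau$. All jobs counted in column $l$ are pending at step $(l+1)\tau$. So $m_\tau\le M$.

In Example 3.4, only multiples of $10$ can be stale. There are $\tau/10$ of them in a window, and $\tau/5$ of them have $t/2$ in a given window.

**Hidden noise.** Let $H_k$ be the largest norm of a partial sum of the $\xi^{\rm h}_{j_t}$ in window $k$. Doob's inequality gives $\mathbb EH_k^2\le4\tau\sigma^2$. This proves the first and third rows.

**Visible noise.** Let $J_k$ be the set of jobs dispatched in window $k$. It is a deterministic interval of at most $\tau+M-1\le2\tau$ indices. For $u\in W_k$, the jobs applied at steps $k\tau,\dots,u$ are:

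- the jobs of $J_k$ dispatched up to step $u$, except at most $M$ that are still pending;
- some of the jobs in $O_k$, the set of older jobs that arrive in window $k$.

Hence $\nu_k\le H_k+V_k+Z_k+U_k$, where:

- $V_k$ is the largest norm of a partial sum of $(\xi_j^{\rm v})_{j\in J_k}$ in dispatch order;
- $Z_k$ is the sum of the $M$ largest values of $\|\xi_j^{\rm v}\|$ over $J_k$;
- $U_k=\sum_{j\in O_k}\|\xi_j^{\rm v}\|$.

Doob's inequality gives $\mathbb EV_k^2\le8\tau\zeta^2$. The sets $O_k$ are disjoint and have size at most $M$, and there are at most $2T$ jobs in total. For finite $p$, the inequalities of Hölder and Jensen give

$$\frac1K\sum_k\mathbb EU_k^2\le M^{2-2/p}\Big(\frac1K\sum_{j<T}\mathbb E\|\xi_j^{\rm v}\|^p\Big)^{2/p}\le2M^{2-2/p}\tau^{2/p}\zeta^2 .$$

For $p=\infty$ the final bound is immediate. The same argument applies to $Z_k$. The second row now follows from $\nu_k^2\le4(H_k^2+V_k^2+Z_k^2+U_k^2)$. ∎

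## Appendix C. Proof of Theorem 5.4

Here the windows have length $M$, and we identify $W_k$ with the jobs $kM,\dots,(k+1)M-1$. Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. All such norms below are finite, by smoothness and induction on $t$. Set

$$h=\gamma M,\qquad\theta=Lh,\qquad s=\gamma\sigma\sqrt M,\qquad\lambda=6\sqrt\theta .$$

The stepsize condition gives $\theta\sqrt\Lambda\le1/2304$, and so $\lambda\le1/8$.

### C.1 Choosing the gradients to forget

We define deterministic numbers $\rho_k$ and $\kappa_k$, and declare certain jobs *evicted*. Eviction is only a device of the analysis.

Jobs $j<0$ are evicted from the outset and have weight $w_j=\gamma LR$. A job $j\in W_l$ has weight $w_j=\lambda\rho_l/M$. For $k=0,\dots,K-1$, proceed as follows.

1. Evict each job $j\in W_l$, $l<k$, that is pending at the start of window $k$, is not yet evicted, and satisfies $\rho_{k-1}<\rho_l/2$. Call this set $E_k$.
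2. Let $A_k$ be the set of jobs evicted so far that arrive in window $k$.
3. Set

$$\kappa_k=(R+s)\mathbf 1_{k=0}+\sum_{j\in E_k}w_j+\sum_{j\in A_k}w_j,\qquad\rho_k=s\sqrt\Lambda+\sum_{u\le k}\frac{\kappa_u}{\sqrt{k-u+1}}.$$

By construction, $\rho_{k-1}\le\sqrt2\rho_k$ and $\max\{\kappa_k,s\}\le\rho_k$. Let $\bar\kappa=\sum_{k<K}\kappa_k$.

**Lemma C.1.** *We have $\bar\kappa\le4R+2s$. Moreover, for $n<K$,*

$$\sum_{k\le n}\frac{\rho_k^2}{n-k+1}\le2\Lambda\rho_n^2,\qquad\sum_{k<K}\rho_k^2\le2\Lambda(Ks^2+\bar\kappa^2).\tag{4}$$

*Proof.* The contribution of $\kappa_u$ to $\rho_k$ rises once, to $\kappa_u$, and then decreases. Thus $\sum_{k\ge1}(\rho_{k-1}-\rho_k)_+\le\bar\kappa$.

If $j\in W_l\cap E_k$, then

$$\rho_l/2<\rho_l-\rho_{k-1}\le\sum_{u=l+1}^{k-1}(\rho_{u-1}-\rho_u)_+ .$$

Job $j$ is pending at the start of each window $u$ in this sum. Each term is therefore charged by at most $M$ jobs, and the evicted jobs $j\ge0$ have total weight at most $2\lambda\bar\kappa$. Each of them contributes at most twice to $\bar\kappa$. Hence

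$$\bar\kappa\le R+s+\theta R+4\lambda\bar\kappa,$$

which proves the first claim.

Both bounds in (4) follow by applying Minkowski's inequality to the definition of $\rho_k$, using $\sum_{i=1}^K1/i\le\Lambda$ and

$$\sum_{k=u}^n\frac1{(k-u+1)(n-k+1)}\le\frac{2\Lambda}{n-u+1}.\qquad∎$$

### C.2 The virtual sequence

Set $z_{-1}^+=x_0-\gamma\sum_{j<0}\xi_j$, and for $k\ge0$ let

$$z_k=z_{k-1}^++\gamma\sum_{j\in E_k}v_j-\gamma\sum_{j\in A_k}v_j,\qquad z_k^+=z_k-\gamma\sum_{j\in W_k}g_j .$$

Thus $z_k$ includes the noise of every job $j<kM$. It also includes their gradients $v_j$, except for evicted jobs that have not arrived by the end of window $k$. It is measurable with respect to $\mathcal F_k=\sigma(\xi_j:j<kM)$. Define

$$G_k=\max_{t\in W_k}\|\nabla f(x_t)\|_{\mathbb E},\qquad D_k=\max_{t\in W_k}\|x_t-z_k\|_{\mathbb E},$$

$$\Delta_k=\mathbb Ef(z_k^+)-f^\star,\qquad\eta_k=2s^2+2\theta D_k^2 .$$

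We will prove by induction that

$$hG_k\le\lambda\rho_k.\tag{5}$$

Suppose that (5) holds for all windows before $k$. Then $\gamma\|v_j\|_{\mathbb E}\le w_j$ for every $j<kM$, so

$$\|z_0-x^\star\|_{\mathbb E}\le\kappa_0,\qquad\|z_k-z_{k-1}^+\|_{\mathbb E}\le\kappa_k\quad(k\ge1).\tag{6}$$

For $t\in W_k$, the difference $x_t-z_k$ is $\gamma$ times a signed sum of four kinds of terms:

- gradients of at most $M$ older jobs that are pending and not evicted, each of weight at most $2\lambda\rho_{k-1}/M$;
- gradients of jobs in $A_k$ that have not yet arrived;
- gradients of at most $M$ jobs of $W_k$ that have already arrived;
- at most $2M$ distinct noise terms, which are orthogonal in $L^2$ because the schedule is fixed.

Consequently,

$$D_k\le3\lambda\rho_k+\kappa_k+hG_k+\sqrt2s.\tag{7}$$

**Lemma C.2.** *For every square-integrable, $\mathcal F_k$-measurable $y$,*

$$2h\,\mathbb E[f(z_k^+)-f(y)]\le\|z_k-y\|_{\mathbb E}^2-\|z_k^+-y\|_{\mathbb E}^2+\eta_k .$$

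*Proof.* Let $u=z_k^+-z_k$ and $\Xi=\gamma\sum_{j\in W_k}\xi_j$. For $j\in W_k$, convexity and smoothness give

$$f(z_k^+)-f(y)\le\langle v_j,z_k^+-y\rangle+L\|u\|^2+L\|z_k-x_j\|^2 .$$

Multiply by $2\gamma$ and sum over $j$. Since $\gamma\sum_jv_j=-u-\Xi$, the inner products add up to

$$\|z_k-y\|^2-\|z_k^+-y\|^2-\|u\|^2-2\langle\Xi,z_k-y\rangle-2\langle\Xi,u\rangle .$$

The fourth term has mean zero. The fifth is at most $2\|\Xi\|^2+\|u\|^2/2$. The claim follows from $\mathbb E\|\Xi\|^2\le s^2$ and $2\theta\le1/2$. ∎

**Lemma C.3.** *If (6) holds for all $k\le n$, then*

$$\sqrt{2h\Delta_n}\le\sum_{k\le n}\frac{\kappa_k}{\sqrt{n-k+1}}+\Big(\sum_{k\le n}\frac{\eta_k}{n-k+1}\Big)^{1/2},\tag{8}$$

$$\Big(2h\sum_{k\le n}\Delta_k\Big)^{1/2}\le\sum_{k\le n}\kappa_k+\Big(\sum_{k\le n}\eta_k\Big)^{1/2}.\tag{9}$$

*Proof.* Take $\alpha_k=1/(n-k+1)$ for (8), and $\alpha_k=1$ for (9). Define comparators by $c_0=x^\star$ and

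$$c_k=\frac{\alpha_{k-1}}{\alpha_k}c_{k-1}+\Big(1-\frac{\alpha_{k-1}}{\alpha_k}\Big)z_{k-1}^+ .$$

Let

$$B_k=\alpha_k\|z_k^+-c_k\|_{\mathbb E}^2,\qquad P_m=\sum_{k\le m}\alpha_k\mathbb E[f(z_k^+)-f(c_k)],$$

with $B_{-1}=P_{-1}=0$. Convexity gives $\alpha_k(\mathbb Ef(c_k)-f^\star)\le\sum_{u=1}^k(\alpha_u-\alpha_{u-1})\Delta_{u-1}$. Hence, for $m\le n$,

$$P_m\ge\alpha_m\Delta_m+\sum_{u=1}^m\big[\alpha_{u-1}-(m-u+1)(\alpha_u-\alpha_{u-1})\big]\Delta_{u-1}.$$

For the first choice of weights, $\alpha_u-\alpha_{u-1}=\alpha_u\alpha_{u-1}$ and $(m-u+1)\alpha_u\le1$. The brackets are then nonnegative, so $P_m\ge0$ and $P_n\ge\Delta_n$. For the second choice, $P_m=\sum_{k\le m}\Delta_k\ge0$.

The weights are nondecreasing, so (6) gives

$$\sqrt{\alpha_k}\,\|z_k-c_k\|_{\mathbb E}\le\sqrt{B_{k-1}}+\sqrt{\alpha_k}\,\kappa_k .$$

Put $Y_k=B_k+2hP_k\ge B_k$. Lemma C.2 with $y=c_k$ yields

$$Y_k\le\big(\sqrt{Y_{k-1}}+\sqrt{\alpha_k}\,\kappa_k\big)^2+\alpha_k\eta_k .$$

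By induction, $\sqrt{Y_n}\le\sum_k\sqrt{\alpha_k}\kappa_k+(\sum_k\alpha_k\eta_k)^{1/2}$. This proves both claims. ∎

### C.3 Closing the induction

Assume (5) for all windows $u<k$. By (7),

$$D_u\le\bar D_u:=4\lambda\rho_u+\kappa_u+\sqrt2s .$$

Since $96\theta\lambda^2=3456\theta^2\le1/\Lambda$ and $12\theta\le1$,

$$\eta_u\le2s^2+2\theta\bar D_u^2\le\bar\eta_u:=3s^2+\kappa_u^2+\rho_u^2/\Lambda.\tag{10}$$

For $k\ge1$, the definition of $\rho_{k-1}$ and (4) give $\sum_{u<k}\bar\eta_u/(k-u)\le5\rho_{k-1}^2$. By (8),

$$\sqrt{2h\Delta_{k-1}}\le(1+\sqrt5)\rho_{k-1}\le5\rho_k .$$

Using $\|\nabla f\|^2\le2L(f-f^\star)$ and (6), we obtain

$$h\|\nabla f(z_k)\|_{\mathbb E}\le5\sqrt\theta\,\rho_k+\theta\kappa_k .$$

This also holds for $k=0$, because $\|z_0-x^\star\|_{\mathbb E}\le\kappa_0$. Now $G_k\le\|\nabla f(z_k)\|_{\mathbb E}+LD_k$, and (7) gives

$$(1-\theta)hG_k\le5\sqrt\theta\,\rho_k+\theta\big(2\kappa_k+3\lambda\rho_k+\sqrt2s\big)\le(5\sqrt\theta+4\theta)\rho_k .$$

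As $\sqrt\theta\le1/48$, it follows that $hG_k\le6\sqrt\theta\rho_k$. This is (5).

### C.4 Summing up

Now (10) holds in every window. By (4), $\sum_k\bar\eta_k\le5Ks^2+3\bar\kappa^2$. For $t\in W_k$, smoothness gives

$$f(x_t)-f^\star\le2\big(f(z_k^+)-f^\star\big)+L\|x_t-z_k^+\|^2 .$$

Also $\|x_t-z_k^+\|_{\mathbb E}\le D_k+hG_k+s\le2\bar D_k$. Combining these bounds with (9) and (10),

$$\gamma\sum_{t<T}\mathbb E[f(x_t)-f^\star]\le2h\sum_k\Delta_k+2\sum_k\bar\eta_k\le14\bar\kappa^2+20Ks^2 .$$

Finally, $\bar\kappa\le4R+2s$ and $Ks^2=T\gamma^2\sigma^2$. Dividing by $\gamma T$ proves the theorem. ∎

## Appendix D. Unavoidable cost of data-dependent delays

**Proof of Theorem 5.3(i).** Set

$$\ell=\max\{2M,\lceil1/(L\gamma)\rceil\},\qquad\beta=\frac M{4\ell},\qquad A=\frac{\zeta}{2\beta^{1/p}}.$$

Then $\frac18\min\{1,L\gamma M\}\le\beta\le\frac18$. Mark each job independently with probability $\beta$, and let $\xi_j=A(\mathbf 1_{j\text{ marked}}-\beta)$. This noise is centered and has $L^p$ norm at most $\zeta$.

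The scheduler applies unmarked jobs until all $M$ pending jobs are marked. It then applies those $M$ jobs consecutively, which we call a *burst*, and repeats. Marked jobs are applied only in bursts. The expected number of bursts contained in $[\ell,T)$ is therefore at least $\beta T/M-\mathcal O(1)$, where $\mathcal O(1)$ does not depend on $T$.

Let $Q_t=\sum_{u=t}^{t+\ell-1}e_u$. If $[t,t+\ell)$ contains $b\ge1$ complete bursts, then

$$Q_t\ge bMA/2-\ell\beta A\ge bMA/4 .$$

So $Q_t^2\ge b(MA/4)^2$, which also holds when $b=0$. Each burst in $[\ell,T)$ lies in at least $\ell/2$ of the intervals with $t<T$. Hence

$$\sum_{t<T}\mathbb EQ_t^2\ge\frac{(MA)^2}{128}\,T-\mathcal O(1).$$

On the other hand, (1) gives

$$Q_t=\frac{x_t-x_{t+\ell}}\gamma-L\sum_{u=t}^{t+\ell-1}x_{\pi(u)} .$$

Every iterate other than $x_0=0$ is used by just one job. By Cauchy–Schwarz and $\ell\ge1/(L\gamma)$,

$$\sum_{t<T}Q_t^2\le\Big(\frac6{\gamma^2}+3L^2\ell^2\Big)\sum_{u<T+\ell}x_u^2\le9\ell^2\sum_{u<T+\ell}f'(x_u)^2 .$$

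The lower limit in (i) is thus at least $(MA/\ell)^2/1152=\zeta^2\beta^{2-2/p}/288$. This proves (i) with $c=1/18432$.

**Proof of (ii).** Part (i) and $\varepsilon<c\zeta^2$ force

$$L\gamma M\le\big(\varepsilon/(c\zeta^2)\big)^{p/(2p-2)}.$$

Now take a noiseless one-dimensional instance. Let $f$ have slope $-\sqrt{2\varepsilon}$ until it has decreased by $F/2$ from $f(x_0)$. From there, let it have curvature $L$ until its slope is zero, and then remain constant. The curved part lowers $f$ by $\varepsilon/L\le F/2$, so $F_0\le F$.

On the linear part, every step lowers $f$ by $2\gamma\varepsilon$, whatever the delays. Thus $f'(x_t)^2=2\varepsilon$ for all $t\le F/(4\gamma\varepsilon)$, and so $T_0\ge F/(4\gamma\varepsilon)$. Inserting the bound on $\gamma$ proves (ii). ∎
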